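# Extended Modes of Sparse Random Reactance Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the mobility edge of a finitely connected random reactance network lies, and prove that there is none. Take a supercritical Galton–Watson tree of finite mean, conditioned to be infinite, with i.i.d. bond variables that are bounded and not constant. Almost surely, absolutely continuous spectrum fills the whole range of possible resonances. This covers binary inductor–capacitor mixtures at every concentration. If the bond variables have a density, the spectrum is purely absolutely continuous apart from trivial modes on dangling bonds. In that case the mean inverse participation ratio of the non-trivial modes also tends to zero on random regular and supercritical Erdős–Rényi graphs. On the same trees, matrices with zero row sums and Gaussian couplings of any mean have purely absolutely continuous spectrum near zero.

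## 1. Introduction

Random networks of inductors and capacitors are the standard discrete model for the optical resonances of metal–dielectric composites [1]. Whether these resonances are Anderson localized has long been discussed [2, 3]. Fyodorov [4] recast the problem in terms of random matrix pencils and treated the fully connected case; see also [5].

Kühn [6] computed spectra of sparse random matrices from a distributional fixed point equation, including a version for matrices with zero row sums. He found localization transitions numerically for Poissonian, regular and scale-free graphs, and for a graph Laplacian. In closing he suggested studying reactance networks of finite connectivity, such as connectivity 4. These are governed by his row-sum equation with no on-site term, so it is natural to ask where their localization transition lies.

To formulate the question, attach a real variable $h_e$ to each bond $e=(v,w)$ of a graph, and write $\nabla u(e)=u(v)-u(w)$. A resonance is a solution of Kirchhoff's equations without sources,

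$$\sum_{w\sim v}(h_{vw}-\lambda)\,\big(u(v)-u(w)\big)=0. \tag{1}$$

For a binary mixture, $h_e=1$ on capacitors, $h_e=0$ on inductors, and $\lambda=1/(1+\omega^2LC)$. Let $\mathcal G$ be the closure, in $\ell^2$ of the bonds, of the gradients of finitely supported functions, and let $P$ be the orthogonal projection onto $\mathcal G$. Then (1) is the eigenvalue equation of the self-adjoint operator

$$R=PhP\quad\text{on }\mathcal G. \tag{2}$$

We take the $h_e$ to be i.i.d., bounded and not constant, with essential infimum $h_-$ and supremum $h_+$. The spectrum of $R$ lies in $[h_-,h_+]$.

We prove that on infinite supercritical Galton–Watson trees of finite mean, which include the local limits of the graphs in [6], the absolutely continuous (a.c.) spectrum is all of $[h_-,h_+]$. The disorder need not be weak or smooth, and the tree may be arbitrarily close to its percolation threshold.

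For ordinary hopping operators, a.c. spectrum is known on trees at weak disorder [7] and on Poissonian trees of large mean degree [8]. Aizenman and Warzel [9] gave a criterion for delocalization by rare resonances, for regular trees with a sufficiently regular site potential. Localization competes with these results. The Anderson model at large degree has mobility edges [10], and the adjacency operator of a percolated regular tree has no a.c. spectrum just above the percolation threshold [11]; see also [12]. We know of no earlier theorem on the spectral type of (2) on random trees.

The difference comes from current conservation. Resonances delocalize when the response to a point source, summed in absolute value over a sphere, grows exponentially with the radius. In a reactance network the signed currents through each sphere add up to the injected current, and couplings of both signs force their absolute sum to grow. Related physical ideas are Levitov's treatment of dipolar interactions as a marginal case [13] and the argument of Stockman, Faleev and Bergman [3] that surface plasmons cannot all be strongly localized. We take the resonance mechanism, and the normalization of imaginary parts by a quantile, from [9]. Our version needs only a first moment. Discrete disorder is handled with a theorem of Li [14].

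Sec. 2 derives the cavity equations and two incompatible properties of their real solutions. The theorems follow in Sec. 3: reactance networks on trees in Secs. 3.1 and 3.2, finite graphs in Sec. 3.3, and matrices with zero row sums in Sec. 3.4. Sec. 4 lists what remains open. Two auxiliary proofs are given in appendices.

## 2. Cavity Analysis

### 2.1 General Formulation

Let $T$ be a Galton–Watson tree with root $o$ and offspring law $(p_k)$ of mean $1<c<\infty$. Write $f$ for the offspring generating function and $\zeta$ for the survival probability, and recall that $c_*=f'(1-\zeta)<1$. Fix $q\ge2$ with $p_q>0$. The subtree of descendants of $v$ is $T_v$, and a bond is labelled by its endpoint farther from the root. Almost surely every infinite $T_v$ is transient [15]. The letter $C$ denotes constants that may change from line to line.

We treat two models together, with $z=\lambda+i\eta$ and $\eta>0$.

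**Model (R)** is the reactance network. Put $K_e=h_e-z$ and $m=0$. If $T_v$ is infinite, transience makes $\nabla u\mapsto u(v)$ a bounded functional on $\mathcal G(T_v)$, represented by a vector $\chi_v$. With $R_v$ the operator (2) on $T_v$, define the admittance $Y_v$ by

$$1/Y_v=\langle\chi_v,(R_v-z)^{-1}\chi_v\rangle .$$

If $T_v$ is finite, put $Y_v=0$.

**Model (L)** is the operator $(Lu)(v)=\sum_{w\sim v}K_{vw}(u(v)-u(w))$ on $\ell^2(T)$, with real, non-zero, i.i.d. couplings. It is essentially self-adjoint (Appendix B). Put $m=z$ and $1/Y_v=\langle\delta_v,(L_v-z)^{-1}\delta_v\rangle$, where $L_v$ is the same operator on $T_v$.

In both models,

$$Y_v=-m+\sum_{w\text{ child of }v}X_w,\qquad X_w=\phi_{K_w}(Y_w),\qquad \phi_K(y)=\frac{Ky}{K+y}. \tag{3}$$

For (L) this is the Schur complement formula. It is the row-sum equation of [6], whose variables are $\omega=iY$, $\hat\omega=iX$ and $\lambda_\varepsilon=-z$.

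For (R) it is the series–parallel law. Indeed, the potential $u$ with $\nabla u=(R_v-z)^{-1}\chi_v$ is characterized by $\sum_eK_e\nabla u(e)\nabla\varphi(e)=\varphi(v)$ for all finitely supported $\varphi$. Taking $\varphi$ supported in $T_w$ gives $K_w(u(v)-u(w))=Y_wu(w)$, so this current equals $X_wu(v)$. Taking $\varphi=\delta_v$ shows that these currents sum to 1.

Write $D(y)=-\operatorname{Im}y$. Except for finite trees in model (R), the functions $-Y_v$, $-X_v$ and $-(K_v+Y_v)$ map the upper half-plane into itself. They therefore have finite, non-zero boundary values almost everywhere. Call $\lambda$ *regular* if, almost surely, all these boundary values are finite and non-zero at $\lambda$, and all $K_e\ne0$ there. By Fubini's theorem almost every $\lambda$ is regular.

At a regular $\lambda$, equation (3) shows that $Y_v$ is real exactly when the $Y_w$ of all its children are real. So $\mathbb P(Y\text{ is real})$ is a fixed point of $f$, and equals $1$ or $1-\zeta$. In the first case we call $\lambda$ *insulating*. Since finite trees give real values, in the second case

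$$D(Y_v(\lambda))>0\quad\text{almost surely on }\{T_v\text{ is infinite}\}. \tag{4}$$

Our task is to exclude insulating $\lambda$.

### 2.2 Resonances

Let $x=x_0,x_1,\dots,x_n=o$ be the path from a vertex of generation $n$ to the root, and let $K_j$ be the coupling between $x_{j-1}$ and $x_j$. Put $V_0=Y_x$ and $V_j=Y_{x_j}-X_{x_{j-1}}$, and define

$$g_j=\begin{pmatrix}1&1/K_j\\V_j&1+V_j/K_j\end{pmatrix},\qquad B_j=g_j\cdots g_1,\qquad \binom{u_j}{J_j}=B_j\binom1{V_0}. \tag{5}$$

Then $J_j/u_j=Y_{x_j}$. Also $\det B_j=1$, so $\|B_j\|\ge1$.

The expectation of a sum over generation $n$ is $c^n$ times an expectation in which all the $K_j$ and $V_j$ are independent. There $V_0$ has the law of $Y$, and for $j\ge1$, $V_j$ has the law of

$$V=-m+X_1+\dots+X_{k-1},\qquad k\text{ drawn with probability }kp_k/c. \tag{6}$$

Expectations of path variables always refer to this product law.

Call a measure on $\mathbb R$ *thick* if on each bounded interval it dominates a positive multiple of Lebesgue measure.

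**Proposition 1.** *In either model, suppose that $\lambda$ is insulating and that the law of $X(\lambda)$ is thick. Then, at $z=\lambda$,*

$$c^n\,\mathbb E\|B_n\|^{-1}\le1\qquad\text{for all }n. \tag{7}$$

*Proof.* **Step 1: power balance.** From (5),

$$\bar u_jJ_j=\bar u_{j-1}J_{j-1}+K_j|u_j-u_{j-1}|^2+V_j|u_j|^2 .$$

Hence, for $\eta>0$,

$$|u_n|^2D(Y_o)=\sum_{j=0}^n|u_j|^2D(V_j)+\sum_{j=1}^n|u_j-u_{j-1}|^2D(K_j)=:\Sigma_n .$$

The same identity for a single bond gives $D(X_w)\ge|1+Y_w/K_w|^{-2}D(Y_w)$. Iterating in (3), we get $D(Y_o)\ge\sum_{|x|=n}D(V_0)/|u_n|^2$. Dividing by $D(Y_o)$ and averaging yields

$$c^n\,\mathbb E\big[D(V_0)/\Sigma_n;\ D(V_0)>0\big]\le1. \tag{8}$$

Given $\delta>0$, choose $k_0$ and then $0<p<\zeta$ such that $\sum_{k>k_0}kp_k/c+k_0p<\delta$. Let $\theta=\theta(\eta)$ satisfy

$$\mathbb P(D(X)>\theta)\le p\le\mathbb P(D(X)\ge\theta).$$

The Herglotz representation gives $D(X(\lambda+i\eta))\ge\eta D(X(\lambda+i))$ for $\eta\le1$. Since $p<\zeta$, it follows that $\eta\le C\theta$.

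We now restrict the two laws entering (8).

- Restrict $V$ to the event that $k\le k_0$ and every $X_i$ in (6) has $D(X_i)\le\theta$. This event has probability at least $1-\delta$, and on it $D(V)\le C\theta$.
- Restrict $V_0$ to the event that $x$ has exactly $q$ children, the first of which has $D(X)\ge\theta$. On this event $D(V_0)\ge\theta$.

Under these restrictions $\Sigma_n\le C\,D(V_0)\sum_j|u_j|^2$, with $C$ independent of $n$ and $\eta$.

Along a sequence $\eta\to0$ the restricted laws converge weakly to measures $\nu_-$ and $\nu_+$, respectively, on $\mathbb R$. The measure $\nu_-$ has mass at least $1-\delta$ and is dominated by the law of $V(\lambda)$. The measure $\nu_+$ is the convolution of a non-zero measure with the law of $X(\lambda)$, because the second child is unrestricted. So $\nu_+$ is thick.

Since $u_0=1$, the function $1/\sum_j|u_j|^2$ is bounded, and it is continuous where all $K_j\ne0$. Passing to the limit in (8) gives

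$$c^n\,\mathbb E_K\int\frac{\nu_+(dV_0)\prod_{j=1}^n\nu_-(dV_j)}{\sum_{j=0}^nu_j^2}\le C\qquad\text{for all }n. \tag{9}$$

**Step 2: tuning the end of the path.** Suppose that (7) fails for $n=\ell$. Let $\pi$ be the restriction of $\nu_-\otimes\mathrm{law}(K)$ to $\{|V|\le M,\ |1/K|\le M\}$. For small $\delta$ and large $M$, the $V$-marginal of $\pi$ is not a point mass, and

$$\Lambda:=c^\ell\int\|B_\ell\|^{-1}d\pi^{\otimes\ell}>1 .$$

Define a probability law $Q$ as follows. The pair $(V_1,K_1)$ has law $\pi/|\pi|$, where $|\pi|$ is the total mass. Independently, the subsequent pairs form i.i.d. blocks of length $\ell$, each with law $\Lambda^{-1}c^\ell\|B_\ell\|^{-1}\pi^{\otimes\ell}$.

The block matrices are bounded and have determinant 1. By Oseledets' theorem there is a unit vector $w$, depending only on the blocks, such that

$$\limsup_{j\to\infty} j^{-1}\ln\|g_j\cdots g_2w\|\le0 .$$

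The first coordinate of $g_1^{-1}w$ is $(1+V_1/K_1)w_1-w_2/K_1$, which vanishes for at most one value of $V_1$. So with positive probability $g_1^{-1}w$ is a multiple of $(1,y_*)^{\mathsf T}$ for a real $y_*$. Given $\epsilon>0$, there is therefore an event of positive $Q$-probability on which

$$|y_*|\le C,\qquad\|B_j(1,y_*)^{\mathsf T}\|\le Ce^{\epsilon j}\quad\text{for all }j .$$

Take $n=1+k\ell$, and let $\Pi_k\ge1$ be the product of the norms of the first $k$ block matrices. Then $\|B_j\|\le C\Pi_k$ for $j\le n$. On the above event, every $V_0$ with $|V_0-y_*|\le1/\Pi_k$ thus has $\sum_ju_j^2\le Ce^{2\epsilon n}$. By thickness these $V_0$ have $\nu_+$-measure at least $1/(C\Pi_k)$. The left side of (9) is consequently at least

$$c\,|\pi|\,\Lambda^k\,\mathbb E_Q\Big[\Pi_k\int\frac{\nu_+(dV_0)}{\sum_ju_j^2}\Big]\ge C^{-1}\Lambda^ke^{-2\epsilon n}.$$

For small $\epsilon$ this diverges with $k$, contradicting (9). ∎

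### 2.3 Current Conservation

We now study (3) with $m=0$ and real couplings. Call a real, non-zero random variable $K$ *admissible* if

- it takes both signs with positive probability;
- $\mathbb E|K|^{-1/2}<\infty$;
- for each $n\ge1$, independent copies satisfy $\sum_{j=1}^n1/K_j\ne0$ almost surely.

A *real solution* is a pair of laws of real variables $X,Y$ with

$$X\overset d=\phi_K(Y),\qquad Y\overset d=X_1+\dots+X_k,\quad k\sim(p_k), \tag{10}$$

the variables on each right side being independent. We also require that $K+Y\ne0$ almost surely, that $\mathbb E|X|^{1/2}<\infty$, and that the sum almost surely vanishes only when all its terms do. The last condition makes $\mathbb P(Y=0)=\mathbb P(X=0)$ a fixed point of $f$. So either $Y\equiv0$ or $\mathbb P(X=0)=1-\zeta$.

**Lemma 2.** *If $K$ is admissible and a real solution has $Y\not\equiv0$, then the law $\xi$ of $X$ given $X\ne0$ is absolutely continuous and thick.*

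The proof is in Appendix A.

**Proposition 3.** *If $K$ is admissible, every real solution violates (7).*

*Proof.* If $Y\equiv0$, then $\|B_n\|\le1+\sum_j|1/K_j|$, so $\mathbb E\|B_n\|^{1/2}\le Cn$. Jensen's inequality gives $\mathbb E\|B_n\|^{-1}\ge(Cn)^{-2}$, and (7) fails.

Now assume $Y\not\equiv0$. Place independent copies of $Y$ on generation $n$ of the tree, and compute the earlier generations by (3). On $\{Y_o\ne0\}$, inject a unit current at the root. The currents are $I_o=1$ and $I_w=I_vX_w/Y_v$ for a child $w$ of $v$, with $I_w=0$ if $Y_v=0$. Where $Y_v\ne0$, define the gain

$$\gamma_v=\frac{\sum_w|X_w|}{\big|\sum_wX_w\big|}\ge1 .$$

By Lemma 2, the law of $Y$ has a density away from 0. Its restriction to the event $\{k=q,\ X_1>0>X_2\}$ has an almost everywhere positive density. So $\mathbb P(\gamma>1\mid Y=y)>0$ for almost every $y$. Let $A_\epsilon$ be the set of $y$ at which

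$$\epsilon\le|y|\le1/\epsilon,\qquad\text{the density of }Y\text{ is at most }1/\epsilon,\qquad\mathbb P(\gamma\ge1+\epsilon\mid Y=y)\ge\epsilon .$$

As $\epsilon\downarrow0$ these sets increase to a set of full Lebesgue measure.

**Step 1: every path visits $A_\epsilon$ often.** Under the product law, $y_j=Y_{x_j}$ is the Markov chain $y_j=V_j+\phi_{K_j}(y_{j-1})$ on $\mathbb R\cup\{\infty\}$. We claim that for suitable $\ell$ and $\epsilon$,

$$\sup_{y_0}\ c^\ell\,\mathbb P(y_1,\dots,y_\ell\notin A_\epsilon\mid y_0)\le\tfrac12 . \tag{11}$$

The variable $V$ vanishes with probability $c_*/c$, and otherwise has a density. The event that fewer than two of $V_1,\dots,V_\ell$ are non-zero contributes at most $c_*^\ell+\ell c\,c_*^{\ell-1}$ to (11). Fix $\ell$ so that this is below $1/4$.

Otherwise, condition on the first two indices $i<j$ with non-zero $V$. Then

$$y_j=V_j+\frac1{\sigma+1/y_i},\qquad\sigma=\sum_{t=i+1}^j\frac1{K_t}\ne0 .$$

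If $|\sigma|\ge a$ and $M\ge2/a$, the fraction can exceed $M$ in modulus only when $y_i$ lies in an interval of length at most $8/(Ma^2)$ determined by $\sigma$. Since $V_i$ has a density, the fraction is tight, uniformly in $y_0$. Since $V_j$ has a density and is independent of the fraction, $\mathbb P(y_j\notin A_\epsilon)\to0$ uniformly in $y_0$ as $\epsilon\to0$. This proves (11).

Fix such an $\epsilon$, small enough that $A=A_\epsilon$ has $\mathbb P(Y\in A)>0$. Take $n=k\ell$. The expected number of paths to generation $n$ on which fewer than $\delta k$ of the $k$ blocks meet $A$ is at most

$$\binom k{\lfloor\delta k\rfloor}\,c^{\delta k\ell}\,2^{-(1-\delta)k}.$$

For small fixed $\delta>0$ this tends to zero.

**Step 2: the absolute current grows.** On $\{Y_o\ne0\}$, run a walk away from the root that moves to a child $w$ with probability proportional to $|X_w|$. Then

$$|I_x|=\mathbb P(\text{the walk visits }x\mid\text{network})\prod_{v\text{ strict ancestor of }x}\gamma_v. \tag{12}$$

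Reveal successive generations, with their couplings and $Y$-values, as the walk proceeds. What has been revealed when the walk reaches $v$ depends on the network below $v$ only through $Y_v$. So at each visit to $A$ before generation $n$, the conditional probability of $\gamma_v\ge1+\epsilon$ is at least $\epsilon$.

By Step 1 there are at least $\delta k$ such visits, outside an event of probability $o(1)$. All gains are at least 1. Comparison with a binomial variable therefore gives a $\kappa>0$ such that the product in (12) exceeds $e^{\kappa n}$ at the $\lceil\delta k\rceil$-th visit, again outside an event of probability $o(1)$. Setting

$$W_n=\sum_{|x|<n,\ Y_x\in A}|I_x|,$$

we conclude from (12) that

$$\mathbb P\big(W_n\ge\tfrac12e^{\kappa n},\ Y_o\in A\big)\longrightarrow\mathbb P(Y\in A)>0. \tag{13}$$

**Step 3: comparison with (7).** For $x$ in generation $j$ with $Y_x\neq0$, we have $I_x=V_0/J_j$. If both $Y_x$ and $Y_o=J_j/u_j$ lie in $A$, then

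$$|I_x|\le\frac C{\|B_j(1,V_0)^{\mathsf T}\|}\le\frac C{\|B_j\|\,|e_1+e_2V_0|},$$

where $(e_1,e_2)$ is a unit vector most expanded by $B_j$. The variable $V_0$ is independent of $B_j$ and has a bounded density on the bounded set $A$. Hence, for $0<s<1$,

$$\mathbb E[W_n^s;\ Y_o\in A]\le C_s\sum_{j<n}c^j\,\mathbb E\|B_j\|^{-s}.$$

If (7) held, Jensen's inequality would bound the right side by $C_s\,n\,c^{(1-s)n}$. For $s$ close to 1 this contradicts (13). ∎

## 3. Results

In this section the root may have a different offspring law from the other vertices, as happens in local limits of random graphs. We then apply Sec. 2 to the subtrees of its children and use (3) once more.

### 3.1 Reactance Networks: Arbitrary Bond Distributions

**Theorem 1.** *Let $1<c<\infty$, and let the $h_e$ be i.i.d., bounded and not constant. Almost surely on the event that $T$ is infinite, the spectral measure of $\chi_o$ has an a.c. density that is positive almost everywhere on $(h_-,h_+)$. In particular,*

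$$\operatorname{spec}R=\operatorname{spec}_{\rm ac}R=[h_-,h_+].$$

*Proof.* For almost every $\lambda\in(h_-,h_+)$, the variable $K=h-\lambda$ is admissible. It takes both signs. The other two conditions follow from Fubini's theorem, because $|h-\lambda|^{-1/2}$ is locally integrable and $\sum_j1/(h_j-\lambda)$ has finitely many zeros.

Next, $\operatorname{Re}\sqrt{iX(z)}$ is a non-negative harmonic function that dominates $|X|^{1/2}/\sqrt2$. Therefore

$$\int\frac{|X(\lambda)|^{1/2}\,d\lambda}{\pi(1+\lambda^2)}\le\sqrt2\,|X(i)|^{1/2}.$$

Unless $X\equiv0$ we have $\operatorname{Im}(1/X)\ge\operatorname{Im}(1/K)$, so in all cases $|X(i)|\le1+h^2$. Hence $\mathbb E|X(\lambda)|^{1/2}<\infty$ for almost every $\lambda$.

Suppose that a regular $\lambda$ with both properties is insulating. By regularity, $Y_v(\lambda)\ne0$ exactly when $T_v$ is infinite. The boundary values thus form a real solution with $Y\not\equiv0$. Lemma 2 and Proposition 1 give (7), contradicting Proposition 3.

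So (4) holds for almost every $\lambda\in(h_-,h_+)$. The density in question is $\pi^{-1}\operatorname{Im}(1/Y_o)$, and Fubini's theorem completes the proof. ∎

For the network proposed in [6], with connectivity 4 and any non-trivial mixture of inductors and capacitors, the a.c. spectrum therefore covers all frequencies.

### 3.2 Reactance Networks: Continuous Bond Distributions

Call a bond *dangling* if one of its two sides is finite. For such a bond, $\delta_e$ is itself a gradient, and it is an eigenvector of $R$ with eigenvalue $h_e$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $h_e$ has a density. Then almost surely $R$ is purely a.c. on the orthogonal complement of the dangling bonds.*

*Proof.* This complement is the closed span of the vectors $P\delta_e$ for which both sides of $e$ are infinite. Let $Y'$ and $Y''$ be the admittances of the two sides, seen from the endpoints of $e$. The computation that gave (3) now gives

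$$\langle P\delta_e,(R-z)^{-1}P\delta_e\rangle=\frac1{K_e+Z_e(z)},\qquad\frac1{Z_e}=\frac1{Y'}+\frac1{Y''}. \tag{14}$$

By (4), applied to the side away from the root, $Z_e$ has a finite non-real boundary value almost everywhere on $[h_-,h_+]$. So the spectral measure $\mu_e$ of $P\delta_e$ has an a.c. density that is positive almost everywhere there. Up to this point we have not used the density of $h_e$.

The singular part of $\mu_e$ is carried by the points at which (14) diverges. These lie in the set $\mathcal N\subset[h_-,h_+]$ where $Z_e$ has a real boundary value. This set is Lebesgue null and does not depend on $h_e$.

We finish by spectral averaging [16]. The integral of the imaginary part of (14) over $h_e\in\mathbb R$ equals $\pi$ for every $z$, so $\int\mu_e\,dh_e$ is Lebesgue measure. Hence $\mu_e(\mathcal N)=0$ for Lebesgue-almost every $h_e$, and therefore almost surely. ∎

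### 3.3 Inverse Participation Ratios

Let $G_N$ be an Erdős–Rényi graph of mean degree $c>1$, or a uniform random regular graph of fixed degree at least 3, on $N$ vertices. Give it bond variables as in Theorem 1. Choose a real orthonormal eigenbasis $(\psi_a)$ of (2), with eigenvalues $\lambda_a$, that contains $\delta_e$ for every bridge $e$. Call these bridge modes *trivial*, and put $\mathrm{IPR}(\psi)=\sum_e\psi(e)^4$.

**Theorem 3.** *(a) For each non-empty open interval $U\subset(h_-,h_+)$ there is a $\kappa>0$ such that, for every $\epsilon>0$,*

$$\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{a:\,\lambda_a\in U}\ \sum_{e:\,\psi_a(e)^2<\epsilon}\psi_a(e)^2\ge\kappa .$$

*(b) If $h_e$ has a density, then*

$$\lim_{N\to\infty}\frac1N\,\mathbb E\sum_{a\text{ non-trivial}}\mathrm{IPR}(\psi_a)=0 .$$

*Proof.* Seen from a uniformly chosen bond $e$, the graph converges locally to two independent Galton–Watson trees joined by $e$. We first show that $\mu_e^N=\sum_a\psi_a(e)^2\delta_{\lambda_a}$ converges in law to $\mu_e$, jointly with the neighbourhood of $e$. It suffices to consider the moments $\langle\delta_e,P(hP)^k\delta_e\rangle$.

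Put $H=\nabla\nabla^*$ and $P_t=H(H+t)^{-1}$. With $P_t$ in place of $P$, the moments converge by strong resolvent convergence, since $H$ is essentially self-adjoint on the tree (Appendix B). On the tree, $P_t\to P$ strongly as $t\downarrow0$.

On $G_N$, with $E_N$ bonds, we use Lück's argument [17]. The non-zero eigenvalues of the integer matrix $H$ have product at least 1 and sum $2E_N$. So at most $4E_N/\ln(1/t)$ of them lie below $\sqrt t$, and

$$E_N^{-1}\,\|P-P_t\|_{\rm HS}^2\le t+4/\ln(1/t).$$

Replacing $P$ by $P_t$ thus changes each moment by an amount whose mean square over $e$ is small, uniformly in $N$. This proves the convergence.

For (a), realize the convergence almost surely. The terms of $\mu_e^N$ of weight at least $\epsilon$ form a measure with at most $1/\epsilon$ atoms, so its weak limits are purely atomic. The remaining terms therefore give $U$ a mass whose lower limit is at least $\mu_e^{\rm ac}(U)$. This is positive when both sides of $e$ are infinite, as noted after (14). Fatou's lemma gives (a).

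For (b), non-trivial modes vanish on bridges, and $\sum_a\psi_a(e)^4$ is at most the mass that $\mu_e^N\otimes\mu_e^N$ gives to the diagonal. That mass is upper semicontinuous. For each $k$, the upper limit in (b) is thus at most

$$C\,\mathbb E\big[(\mu_e\otimes\mu_e)(\text{diagonal});\ \text{both sides of }e\text{ have more than }k\text{ vertices}\big].$$

By Theorem 2 this tends to zero as $k\to\infty$. ∎

### 3.4 Graph Laplacians with Signed Couplings

We finally turn to model (L), which up to sign is the row-constrained ensemble of [6]. At $\lambda=0$ its cavity equation is that of a reactance network, and this controls a whole neighbourhood of zero.

**Theorem 4.** *Let $1<c<\infty$, and let the couplings have a positive continuous density $\varrho$ with $\varrho(t)\le C/(1+t^2)$, for example any Gaussian density. Then there is a $\lambda_0>0$ with the following property. Almost surely on the event that $T$ is infinite, $(-\lambda_0,\lambda_0)$ lies in the spectrum of $L$, and $L$ is purely a.c. there.*

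*Proof.* Let $\lambda$ be insulating. Then $Y$ is real and non-zero, so $X=\phi_K(Y)$ has the density

$$x\mapsto\mathbb E\Big[\varrho\Big(\frac{xY}{Y-x}\Big)\frac{Y^2}{(Y-x)^2};\ Y\ne x\Big].$$

By (3), $Y$ is then not constant, so this density is positive everywhere. It is lower semicontinuous by Fatou's lemma. The law of $X$ is therefore thick, and (7) holds at $\lambda$.

Moreover, $1/K$ has a bounded density and $1/X=1/K+1/Y$. Hence $\mathbb P(|X|>t)\le C/t$, uniformly in $\lambda$.

Suppose there is a sequence of insulating values tending to 0. Along a subsequence the laws of $X$, and hence those of $Y$ and $V$, converge. Since $K$ has a density, the limit has $K+Y\ne0$ almost surely and satisfies (10). It has $\mathbb E|X|^{1/2}<\infty$ by the tail bound, and $X$ has no atom other than possibly 0. So the limit is a real solution for the admissible coupling $K$. It inherits (7), because $\|B_n\|^{-1}$ is bounded and continuous. This contradicts Proposition 3.

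Thus (4) holds for almost every $\lambda$ in some interval $(-\lambda_0,\lambda_0)$, which therefore lies in the a.c. spectrum.

For purity, put $b_e=\delta_v-\delta_w$ for $e=(v,w)$. The rank-one perturbation formula shows that $\langle b_e,(L-z)^{-1}b_e\rangle$ equals the right side of (14). At least one side of $e$ contains an infinite subtree $T_x$ that points away from $e$. By (3), non-reality propagates along the finite path from $x$ to $e$, so $Z_e$ is non-real almost everywhere in the interval. Averaging over $K_e$, as in Theorem 2, shows that the spectral measure of $b_e$ has no singular part there. On an infinite connected graph the $b_e$ span a dense subspace. ∎

## 4. Conclusions

Reactance networks on supercritical Galton–Watson trees of finite mean have no range of resonances that is free of a.c. spectrum, whatever the bounded, non-constant i.i.d. disorder. For Gaussian spring constants, the same mechanism gives extended unstable modes, $-\lambda_0<\lambda<0$, however rare the negative springs may be.

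Several questions remain open. For discrete bond distributions we have not excluded singular spectrum embedded in the a.c. spectrum. The proofs give no value for $\lambda_0$ and no rate in Theorem 3(b). They also give no lower bound on $|\operatorname{Im}Y|$, so the extended modes may be hard to detect by population dynamics where resonances are rare. Finally, the argument uses the branching of the tree and does not apply to square lattices.

## Appendix A. Regularity of Real Solutions

We use the following case of Li's theorem [14, Theorem 1.5], in which the phase function is fixed.

*Let a probability measure on $\mathrm{SL}_2(\mathbb R)$ satisfy $\mathbb E\|g\|^\epsilon<\infty$ for some $\epsilon>0$, and let its support generate a Zariski dense subgroup. Let $\xi$ be its stationary measure on $\mathbb R\cup\{\infty\}$. Then there is a $\beta>0$ such that $\int e^{itx}r(x)\,\xi(dx)=O(|t|^{-\beta})$ for every smooth, compactly supported $r:\mathbb R\to[0,1]$.*

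*Proof of Lemma 2.* **Stationarity.** Let $S$ be the number of non-zero terms of the sum in (10), conditioned to be positive. It has finite mean, and $\mathbb P(S=q)>0$. With $X_i$ independent of law $\xi$,

$$\phi_K(V'+X_1)\sim\xi,\qquad V'=X_2+\dots+X_S. \tag{A.1}$$

So $\xi$ is stationary for the random Möbius map $x\mapsto\phi_K(V'+x)$. Its matrix has trace $2+V'/K$ and norm at most $(1+|V'|)(1+|1/K|)$, which has a finite moment of order $1/2$.

Since $K$ is not constant, neither $\xi$ nor the law of $V'$ is a point mass. Comparing two values of $V'$, and then two values of $K$, we see that the generated group contains a non-trivial translation of $x$ and a non-trivial translation of $1/x$. These generate a Zariski dense subgroup, so Li's theorem applies. Fix $r$ with $r\xi\ne0$.

**Smoothing.** Suppose that $\xi$ dominates a non-zero, compactly supported, positive measure $\mu$ in the Sobolev space $H^\alpha(\mathbb R)$. This is true for $\alpha=-1$. By the Fourier decay, $\mu'=\mu*(r\xi)^{*(q-1)}$ lies in $H^{\alpha+\beta}$.

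Choose $y_0\in\operatorname{supp}\mu'$ and a point $t_0\notin\{0,-y_0\}$ in the support of $K$. Cut $\mu'$ off smoothly near $y_0$, push it forward by $\phi_K$, and integrate over $K$ near $t_0$. Smooth cut-offs and these local diffeomorphisms act boundedly on $H^{\alpha+\beta}$, uniformly in such $K$. By (A.1), $\xi$ dominates a positive multiple of the result.

After finitely many steps $\alpha>1/2$, so $\xi$ dominates a non-zero continuous density. The singular mass $s$ of $\xi$ is therefore less than 1. By (A.1) it satisfies $s\le\mathbb E\,s^S$, which forces $s=0$.

**Thickness.** Let $O$ be the set of points of the circle $\mathbb R\cup\{\infty\}$ near which $\xi$ dominates a positive multiple of arc length. It is open and non-empty. By stationarity, every map in the support of our random Möbius map sends $O$ into itself. It suffices to find one such map that is conjugate to an irrational rotation, for then $O$ is the whole circle.

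Let $t\ne0$ be in the support of $K$. By (A.1), the map $1/x\mapsto1/t+1/(qx)$ sends finite points of $\operatorname{supp}\xi$ into $\operatorname{supp}\xi$. This support is uncountable, so it contains a non-zero point whose orbit avoids $\infty$. The orbit converges to $t(q-1)/q$, which thus belongs to $\operatorname{supp}\xi$.

Take $a>0>-b$ in the support of $K$. After changing all signs if necessary, assume $a\ge b$. Given $S=q$, the support of $V'$ contains the points

$$\frac{q-1}q\big(ja-(q-1-j)b\big),\qquad0\le j\le q-1 .$$

They pass from negative to positive values in steps smaller than $2a$, so one lies in $(-2a,0)$. This conditional law has no atoms, so its support contains uncountably many $v\in(-2a,0)$. For one of them, the trace $2+v/a$ equals $2\cos\vartheta$ with $\vartheta/\pi$ irrational. Then $x\mapsto\phi_a(v+x)$ is the required map. ∎

## Appendix B. Self-Adjointness

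Call a vertex $v$ *heavy* if $\sum_{w\sim v}(1+|K_{vw}|)>M$. Under the path law of Sec. 2.2, pairwise non-adjacent interior vertices are heavy independently, each with a probability $\tau$ that tends to 0 as $M\to\infty$.

Consider descending paths of length $n$ on which every bond touches a heavy vertex. Each has at least $(n-2)/4$ pairwise non-adjacent heavy interior vertices. The expected number of such paths from a given vertex is at most $(2c)^n\tau^{(n-2)/4}$, which tends to zero for large $M$. So the bonds touching heavy vertices almost surely form finite clusters.

Consequently $L$ is a bounded operator plus a direct sum of finite matrices, and is essentially self-adjoint on finitely supported vectors. The same argument with $K\equiv1$ applies to $H=\sum_v(\nabla\delta_v)(\nabla\delta_v)^*$.
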